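\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The extra time needed to choose\\ the best Markov code for a file}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a file of $n$ letters from a fixed alphabet is to be compressed by one of the Krichevsky--Trofimov codes of orders $0,1,2,\ldots$, and that only time $\delta n$ may be spent on choosing the order before compression begins. How many bits are lost in comparison with the best order? We answer this question for arbitrary files and for randomized methods of choice, which may read any letters and must succeed with probability $2/3$. For some constant $c>0$ and $n^{-c}\le\epsilon\le c$, the least $\delta$ that guarantees a loss of at most $\epsilon n$ bits is
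$$\Theta\big(\log(1/\epsilon)\,\log(\epsilon^{-1}\log n)/\log^2 n\big).$$
Thus the loss can be made $o(n)$ exactly when $\delta$ is much larger than $\log\log n/\log^2 n$, and a small constant $\delta$ gives the loss $n^{1-\Theta(\sqrt\delta)}$. Methods that try the codes on a prefix, or on other fragments of at least $\log n$ letters, are worse: for small constant $\delta$ they lose $n^{1-O(\delta)}$ bits or more on some files.

The same results hold for the choice of a Markov predictor under logarithmic loss.
\end{abstract}

\section{Introduction and preliminaries}

\subsection{General description of the problem and results}
Time-universal coding was proposed by Ryabko \cite{R19}. A compressor is chosen from a given family by a trial on the beginning of the file, and the trial may add only a fraction $\delta$ to the time of compression. The main example in \cite{R19} is the family $\psi_0,\psi_1,\ldots$ of optimal universal codes for Markov chains \cite{KT}. For stationary sources the chosen code has asymptotically the best rate in this family.

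That result does not say what the extra time buys for a given file. If the whole file may be read, even the best context tree can be found in linear time \cite{MSW}. We ask how the excess length depends on $\delta$ when most of the file must stay unread during the choice.

We determine this dependence up to constant factors in $\delta$, for every allowed loss $\epsilon n$ with $n^{-c}\le\epsilon\le c$. The required $\delta$ is the product
\begin{equation}\label{main}
\delta^*(n,\epsilon)=\frac{\log(1/\epsilon)}{\log n}\cdot
\frac{\log(\epsilon^{-1}\log n)}{\log n}.
\end{equation}
The first factor is the part of the file that has to be examined. The second is the proportion of letters that has to be read inside this part. We give a method whose whole running time is $O(\delta^*n)$, and we prove that every method must read $\Omega(\delta^*n)$ letters. No statistical assumption about the file is made.

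\subsection{The problem of unseen repetitions}
Take a random binary word of length $n/10$ and repeat it ten times. On the first tenth of this file, the codes of orders $0$ and $3\log n$ both spend about one bit per letter. On the whole file the second code spends about a quarter of a bit. So a method of choice must account for repetitions that it has not seen.

The length of $\psi_k(x)$ is essentially a sum, over subwords, of a function of their multiplicities. Estimating such sums from a sample is the problem of unseen species \cite{GT,VV,OSW}, whose connection with analytic continuation is developed in \cite{PW}. In particular, Wu and Yang \cite{WY} showed that $\Theta(N\log(1/\epsilon)/\log N)$ draws are necessary and sufficient to count the colours in an urn of $N$ balls within $\epsilon N$, for $N^{-c}\le\epsilon\le c$. Raskhodnikova, Ron, Rubinfeld and Smith \cite{RRRS} began the study of compressed length in sublinear time and related the Lempel--Ziv code to this urn problem. An application to deduplication is given in \cite{HKS}. These estimators read each sampled subword or chunk in full. Claim~1 below shows that in our problem such an approach cannot go below the first factor of (\ref{main}).

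The second factor comes from string matching. It is known that patterns can be found in a \emph{random} text by reading a small part of it \cite{Yao,NF}. We need this for an \emph{arbitrary} text, and obtain it because our patterns are drawn from the text itself. The lemma responsible is a pointwise form of Shearer's inequality \cite{CGFS}, proved by a likelihood-ratio argument in the manner of Barron \cite{Bar}.

The lower bound uses moment matching, as in \cite{WY}, with a variant of a polynomial of \v{S}palek \cite{Sp}. Its other two parts reduce the choice of an order to a test on multiplicities, and the reading of letters to the drawing of whole words.

\section{Description of the problem and notation}
Let $A=\{0,\ldots,\sigma-1\}$ with $\sigma\ge2$ fixed, and let $x\in A^n$. Logarithms are binary. Constants depend only on $\sigma$, and $n$ is assumed large.

The code $\psi_k$ gives probability $1/\sigma$ to each of the first $k$ letters. A later letter $a$ whose context (the preceding $k$ letters) is $u$ gets probability $(\nu(ua)+1/2)/(\nu(u)+\sigma/2)$. Here $\nu(u)$ counts the earlier positions with context $u$, and $\nu(ua)$ counts those of them that carry $a$. Let $L_k(x)$ be minus the logarithm of the probability of $x$. It differs from $|\psi_k(x)|$ by at most two bits. Put
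$$G_\alpha(r)=\sum_{j=0}^{r-1}\log(j+\alpha),\qquad F=G_{\sigma/2}-G_{1/2}.$$
The function $F$ is increasing and concave, $F(0)=0$, $F(1)=\log\sigma$, and $F(r)=O(\log(r+1))$. A context that occurs $r$ times and is followed $r_a$ times by $a$ contributes to $L_k$ the cost
$$\kappa=G_{\sigma/2}(r)-\sum_a G_{1/2}(r_a).$$
We use three properties of this cost.

(P1) Deleting one position from the counts decreases $\kappa$ by an amount between $0$ and $\log(2n+\sigma)$.

(P2) $F(r)\le\kappa\le F(r)+(r-\max_a r_a)\log(2n+\sigma)$.

(P3) $\kappa=O(r)$. If $r_0=r_1=r/2$, then $r\le\kappa\le r+O(\log n)$.

The first two follow from the sequential rule, because $\kappa$ does not depend on the order of the occurrences. The third is the usual bound from \cite{KT}.

\begin{definition}
A \emph{selector} is a randomized algorithm that has access to $x$ and outputs an order $k$. Its \emph{loss} is $L_k(x)-\min_jL_j(x)$. It is \emph{$\epsilon$-good} if, for every $x\in A^n$, the loss is at most $\epsilon n$ with probability at least $2/3$. Reading a letter, drawing $O(\log n)$ random bits, and an operation on $O(\log n)$-bit words each take unit time. We denote by $\delta(n,\epsilon)\,n$ the least worst-case time of an $\epsilon$-good selector.
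\end{definition}

After the choice the encoder writes $k$, which takes $O(\log n)$ bits, and then $\psi_k(x)$. As in \cite{R19}, compression is assumed to take constant time per letter, so our $\delta$ agrees with the one used there up to a constant factor.

\textbf{Comment 1.} The twice-universal code \cite{R84} mixes all the $\psi_k$, so its length is at least $\min_kL_k(x)$. An upper bound on the loss therefore holds against that code too. Also, $L_k(x)$ is the cumulative logarithmic loss of the predictor of order $k$. Hence every statement below is also a statement about prediction.

\section{Trials on fragments of the file}
From now on $c_0>0$ is a sufficiently small constant. The simplest selectors read a prefix of the file. More generally, say that a selector \emph{reads fragments} if the positions it reads always form a union of intervals of length at least $\log n$. The intervals may be chosen adaptively and processed in any way.

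\textbf{Claim 1.} Let $n^{-c_0}\le\epsilon\le c_0$. An $\epsilon$-good selector that reads fragments must read $\Omega(n\log(1/\epsilon)/\log n)$ letters in the worst case.

A proof is given in Appendix~2. In particular, for a small constant $\delta$ these selectors cannot guarantee a loss below $n^{1-C\delta}$. The next method avoids this limit by reading scattered letters.

\section{General method}
Regard $x$ as a cyclic word. Let $N(w)$ be the number of positions at which $w$ starts, and let
$$\Phi_k(G)=\sum_{w\in A^k}G(N(w)).$$
By (P1),
\begin{equation}\label{cyc}
L_k(x)=\Phi_k(G_{\sigma/2})-\Phi_{k+1}(G_{1/2})+O(k\log n).
\end{equation}
The method estimates these sums. It takes a few rare words from the file, finds a random sample of their occurrences, and extrapolates from this sample.

Let $K=2\lceil(\epsilon^{-1}\log n)^3\rceil$, $m=\lfloor(\log n)/20\rfloor$, and
$$p=\frac{2\ln(1/\epsilon)}{m},\qquad q=\frac{500\log K}{\log n}.$$
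For $j=1,\ldots,m$ put $t_j=jp/m$, $z_j=1-t_j$, and
$$\lambda'_j=(1-z_j^2)\prod_{i\ne j}\frac{z_i(1-z_iz_j)}{z_i-z_j},\qquad
\lambda_j=\frac{\lambda'_j}{\sum_i\lambda'_it_i}.$$
Let $\mu$ be the distribution of the subword of length $K$ that starts at a uniform position. For $|u|\le K$ and $S\subseteq\{1,\ldots,|u|\}$, let $\mu(u_S)$ be the probability that this subword agrees with $u$ on $S$. For the full set $S$ we write $\mu(u)$, so $\mu(u)=N(u)/n$.

\textbf{Step 1} Read $\lceil n^{3/4}\rceil$ independent samples from $\mu$, and let $\hat\mu$ be their empirical distribution. Call a word $u$ \emph{rare} if $\hat\mu(u)\le n^{-1/4}$.

\textbf{Step 2} Read $K$ further samples $v^1,\ldots,v^K$. If $v^i$ has a rare prefix, call its shortest rare prefix a \emph{pattern}.

\textbf{Step 3} Draw $K$ independent \emph{masks} $W\subseteq\{1,\ldots,2K\}$, including each element independently with probability $q$. For a mask $W$, a pattern $u$ and an offset $0\le o<K$, put $S=\{1\le s\le|u|:s+o\in W\}$. For each pair $(u,o)$, \emph{designate} the first $K/2$ masks for which $\hat\mu(u_S)\le K^{-20}$.

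\textbf{Step 4} Cut the positions into blocks of length $K$ (the last may be shorter). The \emph{window} of a block consists of the $2K$ letters starting at its first position. Examine each block independently with probability $2p$, as follows. Choose one of the masks uniformly and read the letters of the window that lie in it. If the mask is designated for some $(u,o)$ and these letters agree with $u$ placed at offset $o$, read the whole window.

The block is \emph{accepted for $u$} if $u$ starts in it and the chosen mask is designated for $(u,o)$, where $o$ is the offset of the first such start. Give each examined block an independent label, uniform in $[0,p]$.

\textbf{Step 5} For $k\le K$, $G\in\{G_{1/2},G_{\sigma/2}\}$ and each $i$, compute a number $Y^i$. If the prefix $w=v^i_1\ldots v^i_k$ is not rare, put $Y^i=G(r)/r$ with $r=\lceil n\hat\mu(w)\rceil$. Otherwise let $u$ be the pattern of $v^i$ and put
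\begin{equation}\label{Y}
Y^i=\frac1{n\hat\mu(u)}\sum_{j=1}^m\lambda_j\sum_{w}G(N_j(w)).
\end{equation}
In (\ref{Y}), $w$ runs over the words of length $k$ that begin with $u$, and $N_j(w)$ counts the starts of $w$ in blocks accepted for $u$ with label at most $t_j$. Estimate $\Phi_k(G)$ by $(n/K)\sum_iY^i$.

\textbf{Step 6} Substitute these estimates in (\ref{cyc}), and output the order $k<K$ with the least estimated length.

If a step cannot be carried out, or the time stated below is exceeded, the method stops and outputs $0$.

\begin{theorem}\label{up}
Let $n^{-2c_0}\le\epsilon\le1/4$. The method runs in time $O(\delta^*(n,\epsilon)\,n)$. For every $x\in A^n$, with probability $1-o(1)$ uniformly in $x$ and $\epsilon$, it estimates all of $L_0(x),\ldots,L_{K-1}(x)$ within $O(\epsilon n)$, and its loss is $O(\epsilon n)$.
\end{theorem}

A proof is given in Appendix~1.

\section{Optimality of the method}
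Both factors in (\ref{main}) are necessary.

\begin{theorem}\label{low}
Let $n^{-c_0}\le\epsilon\le c_0$. Every $\epsilon$-good selector reads $\Omega(\delta^*(n,\epsilon)\,n)$ letters in the worst case, even if its other computations are free.
\end{theorem}

A proof is given in Appendix~2. Together the two theorems answer our question.

\begin{theorem}\label{both}
For $n^{-c_0}\le\epsilon\le c_0$ we have $\delta(n,\epsilon)=\Theta(\delta^*(n,\epsilon))$. Consequently:

i) the loss $o(n)$ can be guaranteed in time $\delta_nn$ if and only if $\delta_n\log^2n/\log\log n\to\infty$;

ii) there are constants $c,C>0$ such that, for $(\log\log n/\log n)^2\le\delta\le c$, the least loss that can be guaranteed in time $\delta n$ lies between $n^{1-C\sqrt\delta}$ and $n^{1-c\sqrt\delta}$.
\end{theorem}

Indeed, the first statement follows from Theorem~\ref{low} and from Theorem~\ref{up} applied with $\epsilon$ divided by a constant. For i), let $\epsilon$ tend to zero slowly in the upper bound, and take an arbitrarily small fixed $\epsilon$ in the lower bound. For ii), substitute $\log(1/\epsilon)=a\sqrt\delta\log n$ in (\ref{main}). The result lies between $a^2\delta$ and $(a^2+a)\delta$, so it suffices to take a small and a large constant $a$.

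\section{Conclusion}
For the Markov codes, the extra time needed for a loss of $\epsilon n$ bits is given by (\ref{main}) in the range $n^{-c_0}\le\epsilon\le c_0$. The optimal method does not run the compressors on a piece of the file. It searches the file for repetitions of a few of its own subwords.

Our constants are large, and we make no claim about files of practical size. The best constant in the exponent of $n^{1-\Theta(\sqrt\delta)}$ is not determined here. It is also natural to ask whether the same law holds for families that include Lempel--Ziv or grammar-based codes.

\section{Appendix 1: Proof of Theorem \ref{up}}
We take $c_0$ so small that $p\le1/2$, $q\le1$, and every fixed power of $K$ that occurs below is less than $n^{1/100}$. The inequalities of Hoeffding, Chernoff, McDiarmid and Efron--Stein can be found in \cite{BLM}.

\begin{lemma}\label{orders}
$\min_{k<K}L_k(x)\le\min_kL_k(x)+\epsilon n$.
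\end{lemma}
\begin{IEEEproof}
Partition the positions by their contexts of order $k$, with each of the first $k$ positions in a class of its own. Let $P_k$ be the sum of $F$ over the sizes of the classes. Then $P_k\le L_k$ by (P2). The partitions become finer as $k$ grows and $F$ is subadditive, so $P_k$ is nondecreasing.

For each word $u$ fix a letter $a$ that maximizes $N(ua)$. Call a position exceptional at order $k$ if the word $u$ of length $k$ starting there is followed by a different letter $b$. In that case $N(ub)\le N(u)/2$, so a position is exceptional for at most $\log n$ orders. Hence some $j<K$ has at most $n\log n/K$ exceptional positions. By (P2), for every $k\ge K$,
$$L_j\le P_j+\frac{n\log n\,\log(2n+\sigma)}{K}\le L_k+\epsilon n.$$
\end{IEEEproof}

The next lemma justifies the extrapolation. It allows a word to occur several times in one block.

\begin{lemma}\label{extra}
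Let $G\in\{G_{1/2},G_{\sigma/2}\}$, and let $c_1,c_2,\ldots$ be finitely many nonnegative integers with sum $r$. Put $f(t)=\E\,G(\sum_b\xi_bc_b)$, where the $\xi_b$ are independent Bernoulli variables with mean $t$. Then
$$\sum_j\lambda_jf(t_j)=G(r)+O(\epsilon r),\qquad\sum_j|\lambda_j|\le2\cdot9^m.$$
\end{lemma}
\begin{IEEEproof}
Summing the identity $\ln\frac{j+\alpha}{\alpha}=\int_0^\infty e^{-\alpha s}(1-e^{-js})\frac{ds}{s}$ over $j<r$ gives
$$G_\alpha(r)=r\log\alpha+\int_0^\infty\big(e^{-rs}-1+r(1-e^{-s})\big)\gamma(s)\,ds,$$
where $\gamma(s)=e^{-\alpha s}/(s(1-e^{-s})\ln2)\le2/s^2$ for $\alpha\ge1/2$. Put $a_b=1-e^{-sc_b}$. The polynomial $g(t)=f(t)-tG(r)$ is the integral against $\gamma$ of
$$\prod_b(1-ta_b)-1+t\Big(1-\prod_b(1-a_b)\Big).$$
Let $t$ be complex with $|t-1|\le1$. Then $|1-ta_b|\le1$, so this expression has modulus at most $4$. For $s\le1/r$ it is $O(s^2r^2)$, because $\sum_ba_b\le sr$ and the terms linear in the $a_b$ cancel. Therefore $|g(t)|=O(r)$ on this disc. Also $g(1)=0$.

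Let $\beta(z)=\prod_j(z_j-z)/(1-z_jz)$. On the unit circle $|\beta|=1$, and $0<\beta(0)\le e^{-pm/2}=\epsilon$. For any polynomial $P$, integrate $P(1-z)\beta(0)/(z\beta(z))$ over this circle. The residues are $P(1)$ at $0$ and $-\lambda'_jP(t_j)$ at $z_j$. Hence
$$\Big|P(1)-\sum_j\lambda'_jP(t_j)\Big|\le\epsilon\max_{|t-1|\le1}|P(t)|.$$
For $P(t)=t$ this gives $\sum_j\lambda'_jt_j\ge1/2$. For $P=g$ it gives $\sum_j\lambda_jg(t_j)=O(\epsilon r)$. Since $\sum_j\lambda_jt_j=1$, the first assertion follows. Finally, $1-z_iz_j\le t_i+t_j$, so
$$|\lambda'_j|\le\prod_{i\ne j}\frac{i+j}{|i-j|}=\frac{(m+j)!}{2\,j!\,j!\,(m-j)!}\le\frac{3^{m+j}}2,$$
which gives the second assertion.
\end{IEEEproof}

We now show that a typical pattern remains improbable when only a fraction $q$ of its letters is seen.

\begin{lemma}\label{mask}
Fix $\hat\mu$ such that $|\hat\mu(w)-\mu(w)|\le n^{-1/3}$ for all words $w$ of length at most $K$, and draw $v$ from $\mu$. With probability $1-O(K^{-2})$, either $v$ has no rare prefix, or its shortest rare prefix $u$ satisfies
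$$\mu(u)\ge\tfrac12K^{-3}n^{-1/4},\qquad\Pr_S\{\mu(u_S)\le K^{-40}\}\ge\tfrac34.$$
Here $S$ includes each position of $u$ independently with probability $q$.
\end{lemma}
\begin{IEEEproof}
Put $u=v$ if there is no rare prefix. Then $|u|$ is a stopping time for the letters of $v$. Let $I_s=-\log\mu(v_s\,|\,v_1\ldots v_{s-1})$. With probability at least $1-\sigma K^{-2}$, all the $I_s$ are at most $3\log K$. For a fixed $S\subseteq\{1,\ldots,K\}$ put
$$Z_S=\prod_{s\in S,\ s\le|u|}\frac{\mu(v_s\,|\,v_{S\cap[1,s)})}{\mu(v_s\,|\,v_1\ldots v_{s-1})}.$$
Each factor has conditional mean at most $1$ given the previous letters, so $\E_vZ_S\le1$. By Markov's inequality, $\E_SZ_S\le K^2$ with probability at least $1-K^{-2}$ over $v$.

Fix a word $v$ that has both properties and a rare prefix. The word $u$ without its last letter is not rare, and $I_{|u|}\le3\log K$. This gives the bound on $\mu(u)$. Next, the chain rule gives
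$$\mu(u_S)=Z_S\,2^{-J},\qquad J=\sum_{s\in S,\ s\le|u|}I_s.$$
Since $\mu(u)\le2n^{-1/4}$, we have $\E_SJ=-q\log\mu(u)\ge100\log K$. The variance of $J$ is at most $3\log K\cdot\E_SJ$. By Chebyshev's inequality, $J<50\log K$ has probability at most $1/8$. The event $Z_S>8K^2$ also has probability at most $1/8$. Outside these two events, $\mu(u_S)\le8K^{-48}\le K^{-40}$.
\end{IEEEproof}

\emph{Steps 1--3.} The following events hold together with probability $1-o(1)$.

(a) $\hat\mu$ is within $n^{-1/3}$ of $\mu$ on every word of length at most $K$, and on every $u_S$ where $u$ is such a word occurring in $x$ and $S$ comes from a mask and an offset. This follows from Hoeffding's inequality, since the masks are independent of $\hat\mu$ and only $O(nK^3)$ events are involved.

(b) All patterns satisfy the two bounds of Lemma~\ref{mask}.

(c) Every mask has at most $4qK$ elements. For every $(u,o)$, at least $K/2$ masks have $\mu(u_S)\le K^{-40}$. This follows from (b) and Chernoff's bound.

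By (a) and (c), the designation in Step~3 is possible, and every designated mask has $\mu(u_S)\le2K^{-20}$.

\emph{Accuracy.} Fix $k$ and $G$, and define $y(v)$ as follows. If the prefix $w$ of $v$ of length $k$ is not rare, put $y(v)=G(N(w))/N(w)$. Otherwise put
$$y(v)=\frac1{N(u)}\sum_wG(N(w)),$$
where $u$ is the shortest rare prefix of $v$ and the sum is as in (\ref{Y}). The second expression is the conditional mean of the first, given $u$. Hence, for any fixed $\hat\mu$, we have $\E_vy(v)=\Phi_k(G)/n$. Also $|y(v)|=O(\log n)$. By Hoeffding's inequality the average of the $y(v^i)$ is within $\epsilon$ of its mean, except with probability $2\exp(-\Omega(K^{1/3}))$. This permits a union bound over $k$ and $G$. It remains to prove that $Y^i=y(v^i)+O(\epsilon)$.

If the prefix is not rare, this follows from (a) and Stirling's formula $G(r)/r=\log(r/e)+O(\log r/r)$.

Suppose that it is rare, and condition on Steps 1--3. A block in which $u$ starts is accepted for $u$ with probability exactly $2p\cdot\frac12=p$. The blocks are independent, and the window of an accepted block is always read in full. So $N_j(w)$ is known to the method, and it is distributed as $\sum_b\xi_bc_b$ in Lemma~\ref{extra}, where $t=t_j$ and $c_b$ is the number of starts of $w$ in block $b$. Summing that lemma over $w$, we find that the double sum in (\ref{Y}) has mean $N(u)(y(v^i)+O(\epsilon))$.

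Including or excluding a block that holds $c\le K$ starts of $u$ changes $\sum_wG(N_j(w))$ by $O(c\log n)$. By the Efron--Stein inequality, this sum has variance $O(KN(u)\log^2n)$. We have $9^m\le n^{0.16}$ and, by (b), $N(u)\ge n^{3/4}/(2K^3)$. Hence the double sum divided by $N(u)$ has standard deviation $O(K^3n^{-0.2})$. By Chebyshev's inequality, all $O(K^2)$ such quantities are within $\epsilon$ of their means with probability $1-o(1)$. Finally, replacing $N(u)$ by $n\hat\mu(u)$ causes a relative error $O(K^3n^{-1/12})$, which is $O(\epsilon/\log n)$.

Thus all the $\Phi_k(G)$ are estimated within $O(\epsilon n)$. The assertions on lengths and loss follow from (\ref{cyc}) and Lemma~\ref{orders}.

\emph{Time.} Each pattern has at most $2n^{3/4}$ occurrences. So Steps 1--3, 5 and 6 take time $n^{3/4}K^{O(1)}$, and a precision of $O(\log n)$ bits suffices throughout.

In Step~4, choosing the blocks takes time $O(n/K)$, and with probability $1-o(1)$ only $O(pn/K)$ blocks are examined. Regard the letters read through a mask $W$ as a word over the alphabet $W\times A$ of (position, letter) pairs. Agreement with $(u,o)$ then means that a certain subword occurs in this word. For each mask we build in advance the Aho--Corasick automaton \cite{AC} for these at most $K^2$ subwords, in time $K^{O(1)}$. A block is then tested in constant time per letter read, that is, in time $O(qK)$.

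There are at most $K^3$ designated triples $(W,u,o)$, and each agrees with at most $2nK^{-20}$ windows. So at most $2nK^{-17}$ windows are read in full, and each is processed directly in time $O(K^4)$. The total time is
$$O(pqn+n/K)+n^{3/4}K^{O(1)}=O(pqn)=O(\delta^*n).$$
This proves Theorem~\ref{up}.

\section{Appendix 2: Proofs of Theorem \ref{low} and Claim 1}
The notation of the method is not used in this appendix, and some letters are reused. All files constructed here consist of zeros and ones.

\subsection{The choice of an order tests multiplicities}
Fix an integer $g$ with $2\le g\le\epsilon^{-1/2}$. A \emph{piece} is a word of length $g$ with exactly one $1$. An \emph{admissible word} consists of $R=\lceil4\log n/\log g\rceil$ pieces, and begins and ends with $1$. There are $g^{R-2}\ge n^3$ such words. They have length $\ell=Rg\ge7\log n$, and they contain neither $111$ nor $2g-1$ consecutive zeros. Put
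$$d=\lfloor(\log n)/2\rfloor,\quad D=\lceil2\ell/d\rceil,\quad k_1=dD,\quad k_2=2k_1.$$
Then $28\le D=O(g)$ and $2\ell\le k_1\le3\ell$. Let $B=2C_1D\ell$, where the integer constant $C_1$ is fixed below, and let $M=\lfloor n/(8B)\rfloor$.

A \emph{slot} has $4B$ letters. It consists of $B+o$ zeros, where $0\le o<B$ is its \emph{offset}, then an admissible word, and then zeros. Let $x$ be a concatenation of $M$ slots, in which the word $w$ is used $r_w$ times. Put
$$U(x)=\sum_wF(r_w).$$
Call $x$ \emph{regular} if at least $M/2$ words are used exactly once. In that case $U(x)\ge M/2$.

\begin{lemma}\label{gadget}
For each $U^*\in[M/2,M\log\sigma]$ there is a word $y$ of length $n-4BM$ such that, for all regular $x$,
$$\min_{k\ge k_2}L_k(yx)-\min_{k<k_2}L_k(yx)=k_1(U(x)-U^*)+O(n^{0.6}).$$
\end{lemma}
\begin{IEEEproof}
We first compute $L_k(x)$ for $k_1\le k\le B$. A context meets the word of at most one slot, so it has one of four forms:

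1) zeros followed by a nonempty proper prefix of a word;

2) a whole word, possibly with zeros on either side;

3) a nonempty proper suffix of a word followed by zeros;

4) zeros only.

These forms are disjoint. Only form 2 has $R$ ones. Form 1 begins with more than $\ell$ zeros, and form 3 with fewer than $2g$. A context of form 1 or 3 determines its prefix or suffix, so the total cost of these two forms does not depend on $k$. Each word $w$ gives $k-\ell+1$ contexts of form 2, each occurring $r_w$ times and always followed by $0$. The context of form 4 is followed $M$ times by $1$, and $4BM-k-M(k+\ell)\ge BM$ times by $0$. Therefore
\begin{equation}\label{linear}
L_k(x)=a(x)+kU(x)+Z(k),
\end{equation}
where $a(x)$ does not depend on $k$, and $Z(k)$, the cost of form 4 and of the first $k$ letters, does not depend on $x$.

Passing from $k$ to $k+1$ removes $M+1$ zeros from form 4, each of cost $O(1/B)$. Hence $|Z(k+1)-Z(k)|\le M/4$, and $L_k(x)$ increases on $[k_1,B]$. Put
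$$H=k_1U^*+Z(k_2)-Z(k_1)\ge k_1M/4.$$
By (P2) and (P3), both $L_{k_2}(x)$ and $H$ are $O(M\ell)$, with a constant that does not depend on $B$. We choose $C_1$ so that both are at most $C_1M\ell$.

Take a binary de Bruijn cycle of order $d$, that is, a cyclic word of length $2^d$ that contains each binary word of length $d$ once. Repeat it periodically and replace each letter $b$ by the \emph{group} $1110\,b\,0^{E-5}$ of length $E$. We call $b$ a data letter. The marker $111$ occurs only at the beginning of a group. Let $y''$ consist of the first $\lceil H\rceil$ groups for $E=2D$. Let $y'$ be the prefix of the sequence for $E=D$ whose length makes $|y'y''x|=n$, and put $y=y'y''$. Then $|y''|\le n/4\le|y'|$, and $y'$ has at least $3C_1M\ell$ groups.

If $k<dE$, the context of a data letter contains fewer than $d$ data letters. Over a full period, each such context is therefore followed equally often by $0$ and by $1$. A context of length $k\ge2E+2$ determines the position within a group, and for $k\ge dE$ it determines the next letter. Each sequence has at most $E2^d$ contexts of a given order. The following statements hold up to errors $O((D2^d+B)\log n)=O(n^{0.6})$.

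For $k<k_1$, use (P1) to delete all positions except the data letters in the full periods of $y'$ and $y''$ after the first. By (P3), $L_k(yx)\ge H+3C_1M\ell$.

For $k_1\le k\le B$, a context inside $y'$ has consecutive markers at distance $D$, one inside $y''$ has them at distance $2D$, and one inside $x$ has no marker. So the lengths of the three parts add. By (P2) and (P3), the part $y'$ contributes $0$. The part $y''$ contributes $H$ for $k<k_2$, and $0$ for $k\ge k_2$.

For $k>B$, keep only the positions whose context of order $B$ has form 2 and contains a word used once. Their contexts are distinct, so each costs $\log\sigma$. Thus $L_k(yx)\ge(B-\ell)M/2\ge C_1M\ell$.

It follows that the minimum over $k<k_2$ is $H+L_{k_1}(x)$, and the minimum over $k\ge k_2$ is $L_{k_2}(x)$. By (\ref{linear}), the second exceeds the first by $k_1(U(x)-U^*)$.
\end{IEEEproof}

\subsection{From reading letters to opening slots}
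From now on the offsets are independent and uniform. To \emph{open} a slot means to be told its word.

\begin{lemma}\label{hide}
Suppose that either

i) $t=\lfloor B/(2R)\rfloor$, or

ii) $g=2$ and $t=\lfloor(\log R)/8\rfloor$.

Then there is a set $\mathcal W$ of $n$ admissible words with the following property. If the slots hold words from $\mathcal W$, any algorithm that reads at most $Q$ letters of $x$ can be simulated exactly by one that reads no letters and opens at most $2Q/t$ slots on average.
\end{lemma}
\begin{IEEEproof}
We may assume that no letter is read twice. A \emph{trace} $\tau$ is a set of positions in a slot together with binary values at these positions. Let $P_w(\tau)$ be the probability that a slot with word $w$ agrees with $\tau$, and put $\beta(\tau)=\min_{w\in\mathcal W}P_w(\tau)$. When a new position is requested, write $\tau b$ for the trace extended by the answer $b$. Note that $\beta(\tau0)+\beta(\tau1)\le\beta(\tau)$.

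The simulator uses independent random choices for each slot. If the slot is still closed, it answers $b$ with probability $\beta(\tau b)/\beta(\tau)$, and with the remaining probability it opens the slot. If the slot is open, or has just been opened, it answers $b$ with probability proportional to $P_w(\tau b)-\beta(\tau b)$. By induction on $|\tau|$, the trace $\tau$ is produced with the slot closed with probability $\beta(\tau)$, and with the slot open with probability $P_w(\tau)-\beta(\tau)$. So the simulation is exact.

At most $Q/t$ slots receive more than $t$ requests. It suffices to show that on average at most $Q/t$ slots are opened during their first $t$ requests.

In case i), take any $\mathcal W$. A given position carries $1$ for at most $R$ offsets. For a trace $\tau$ of fewer than $t$ zeros, this gives $\beta(\tau)\ge1/2$ and $\beta(\tau)-\beta(\tau0)\le R/B$. So a request to a closed slot with such a trace opens it, or returns $1$, with probability at most $2R/B\le1/t$. Summing over the requests gives the bound.

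In case ii) we have $2R\le B=O(R)$. Choose an admissible word $w$ uniformly, and let $|\tau|\le t$. Changing one piece of $w$ affects the agreement with $\tau$ for at most $2t$ offsets, so it changes $P_w(\tau)$ by at most $t/R$. By McDiarmid's inequality, $P_w(\tau)$ is within $\eta=R^{-1/4}$ of its mean, except with probability $2\exp(-2\sqrt R/t^2)$. There are only $\exp(O(\log^2R))$ such traces. Hence at least half of the admissible words satisfy this bound for all of them, and we take $\mathcal W$ among these words. For $|\tau|<t$ we then have
$$\beta(\tau)-\beta(\tau0)-\beta(\tau1)\le4\eta.$$
Fix the words and all random choices except those of one slot. While this slot is closed, the requests to it follow a binary decision tree. The left side above is the probability that the slot is opened at the node $\tau$. So, if the slot receives any request, it is opened during the first $t$ requests with probability at most $4\eta2^t\le1/t$. At most $Q$ slots receive a request, and the bound follows.
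\end{IEEEproof}

\subsection{Two distributions of multiplicities}
\begin{lemma}\label{prior}
There is a constant $C_2\ge2$ with the following property. For every integer $h$ with $1\le h\le(\log n)/2$ there are distributions $\pi_0,\pi_1$ on the integers between $0$ and $O(\log^2n)$ such that:

i) their means are equal and at most $C_2^h$;

ii) $\E_{\pi_1}F-\E_{\pi_0}F\ge C_2^{-h}$;

iii) for $\rho=h/(24\log n)$, the laws of $\mathrm{Bin}(r,\rho)$ under $r\sim\pi_0$ and $r\sim\pi_1$ are within $2n^{-2}$ in total variation.
\end{lemma}
\begin{IEEEproof}
Let $J=\lceil(\log n)/h\rceil$ and $\mathcal T=\{2,3\}\cup\{1,4,\ldots,J^2\}$, and put
$$f_1(z)=1-\sum_{r\in\mathcal T}z^r\prod_{r'\in\mathcal T\setminus\{r\}}\frac{r'}{r'-r}.$$
By Lagrange's interpolation formula at the point $0$, the polynomial $f_1$ has a zero of order at least $J$ at $z=1$. Since
$$\prod_{i\le J,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,J!^2}{(J-j)!\,(J+j)!}\le2,$$
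the coefficient of $z^{j^2}$ is $O(j^{-4})$. The coefficients of $z^2$ and $z^3$ are $O(1)$. Thus $\|f_1\|\le C_3$ for a constant $C_3\ge1$, where $\|\sum a_rz^r\|=\sum(1+r)|a_r|$. This norm is submultiplicative.

Let $f=f_1^{2h}=\sum_ra_rz^r$. It has degree at most $2hJ^2$ and a zero of order at least $2hJ\ge2\log n$ at $1$. Also $a_0=1$ and $\|f\|\le C_3^{2h}$. The positive and negative parts of $(a_r)$ have the same mass $W\in[1,C_3^{2h}]$ and the same first moment. Divide them by $W$ to obtain $\pi_0$ and $\pi_1$. This gives i).

Summing $\ln\frac{j+\sigma/2}{j+1/2}=\int_0^1\frac{z^{j-1/2}-z^{j+\sigma/2-1}}{\ln(1/z)}\,dz$ over $j<r$, we get $F(r)=\int_0^1(1-z^r)\phi(z)\,dz$ with
$$\phi(z)=\frac{z^{-1/2}-z^{\sigma/2-1}}{(1-z)\ln(1/z)\ln2}.$$
This function is positive, and it is bounded away from zero on $(0,1/2]$. The difference in ii) equals $W^{-1}\int_0^1f\phi$. Here $f\ge0$ everywhere, and $f\ge4^{-h}$ on $[0,1/(2C_3)]$. This gives ii).

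The generating functions of the two laws in iii) differ by $f(1+\rho(z-1))/W$. Expand this in powers of $\rho(z-1)$. The absolute values of its coefficients in $z$ then sum to at most
$$2\sum_{j\ge2hJ}\binom{2hJ^2}{j}(2\rho)^j\le2\sum_{j\ge2hJ}(2e\rho J)^j\le4n^{-2},$$
because $2e\rho J\le1/2$. This gives iii).
\end{IEEEproof}

\subsection{End of the proofs}
Put
$$h=\Big\lfloor\frac{\log(1/\epsilon)}{16\log C_2}\Big\rfloor,\qquad V=\lfloor MC_2^{-3h}/C_4\rfloor,$$
where $C_4$ is a large constant. For small $c_0$ we have $h\ge1$ and $V\ge n^{1/2}$. Reserve in $\mathcal W$ a set of $V$ common words, and also one private word for each slot.

For $\theta\in\{0,1\}$ construct a random $x$ as follows. Draw independent numbers $r_1,\ldots,r_V$ from $\pi_\theta$, and make $r_i$ copies of the $i$th common word. Throw each copy independently into a uniform slot. A slot that receives exactly one copy holds that word. Every other slot holds its private word.

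\emph{A good selector finds $\theta$.} Let $T=\sum_ir_i$ and
$$\tilde U=\sum_iF(r_i)+(M-T)\log\sigma.$$
Denote the mean of $\tilde U$ by $U_\theta$, and put $\Delta=VC_2^{-h}$. By Lemma~\ref{prior}, $U_1-U_0\ge\Delta$, and both means lie in $[M/2,M\log\sigma]$. The standard deviations of $T$ and $\tilde U$ are $O(\sqrt V\log^2n)=o(\Delta)$. So with probability $1-o(1)$ we have $|\tilde U-U_\theta|\le\Delta/8$ and $T\le2VC_2^h\le M/2$. The last inequality makes $x$ regular.

Each copy that shares its slot with another copy changes $U(x)-\tilde U$ by at most $\log\sigma$. Given such a $T$, the mean number of these copies is at most $T^2/M\le4\Delta/C_4$. For large $C_4$, therefore, $|U(x)-\tilde U|\le\Delta/8$ with conditional probability at least $0.99$.

Apply Lemma~\ref{gadget} with $U^*=(U_0+U_1)/2$. The word $y$ does not depend on $\theta$. With probability at least $0.98$, the file $x$ is regular, $|U(x)-U^*|\ge\Delta/4$, and $U(x)-U^*$ is positive exactly when $\theta=1$. Moreover,
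$$k_1\Delta=\Omega(\ell MC_2^{-4h})=\Omega(nC_2^{-4h}/g)=\Omega(\epsilon^{3/4}n).$$
For small $c_0$, the number $k_1\Delta/4$ exceeds $\epsilon n$ plus the error term of Lemma~\ref{gadget}. So, when an $\epsilon$-good selector is applied to $yx$, the test ``$k<k_2$'' finds $\theta$ with probability at least $0.65$.

\emph{Opening $\rho M$ slots does not find $\theta$.} Consider an algorithm that opens at most $M'=\lfloor\rho M\rfloor$ slots, and tell it all the copies thrown into each opened slot. These lists are exchangeable over the slots, so we may assume that it opens the first $M'$ slots. What it sees can be generated, without knowledge of $\theta$, from $V$ independent numbers $\mathrm{Bin}(r_i,M'/M)$. These in turn can be generated from the numbers $\mathrm{Bin}(r_i,\rho)$. By Lemma~\ref{prior}, the two cases are within $2Vn^{-2}=o(1)$ in total variation. So for uniform $\theta$ the algorithm succeeds with probability at most $1/2+o(1)$.

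\emph{Proof of Theorem~\ref{low}.} Suppose that an $\epsilon$-good selector reads at most $Q\le t\rho M/200$ letters. By Lemma~\ref{hide} and Markov's inequality, its simulation opens more than $\rho M$ slots with probability at most $0.01$. Stopping it in that case leaves success probability at least $0.64$, which is impossible. Hence $Q>t\rho M/200$, where $\rho=\Theta(\log(1/\epsilon)/\log n)$.

In case i) of Lemma~\ref{hide}, take $g=\lfloor\epsilon^{-1/2}\rfloor$. Then
$$tM=\Omega(n/R)=\Omega(n\log(1/\epsilon)/\log n).$$
In case ii) we have $M=\Omega(n/\log n)$, so
$$tM=\Omega(n\log\log n/\log n).$$
The larger of the two bounds is $\Omega(n\log(\epsilon^{-1}\log n)/\log n)$. Multiplying by $\rho$ gives $Q=\Omega(\delta^*n)$, which proves the theorem.

\emph{Proof of Claim 1.} Take $g=2$. Since $B\ge\log n$, fragments of total length $Q$ meet at most $3Q/\log n$ slots. We simulate the selector by opening these slots and drawing their offsets ourselves. Hence $3Q/\log n>\lfloor\rho M\rfloor$. Since $M=\Omega(n/\log n)$, this gives $Q=\Omega(\rho n)$, as claimed.

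\end{document}
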